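# Normalization as Newton's Method: Doubly Logarithmic Step Counts for QKV-Norm Attention on Nearly Orthogonal Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

HybridNorm normalizes the queries, keys and values of attention rather than its input. Its analysis bounds gradients at a single point and leaves open whether this placement makes training faster. We study that question for one attention layer with fixed embeddings and exact gradients. Let $n$ be the vocabulary size, and fix the number of heads and the head dimension (at least 13).

Suppose the Gram matrix of the embeddings is within $\delta\le\frac12$ of the identity. For every data distribution, every smooth loss and every $\epsilon\ge\delta$, gradient descent with injected Gaussian noise reaches $O(\epsilon)$-stationarity, summed over all tokens, in $O(\log\log n+\epsilon^{-4})$ steps. Its step sizes are scalars that do not depend on token frequencies. With orthonormal embeddings, frozen attention weights, and a convex loss of one scalar readout per head, the same number of steps gives excess loss $O(\epsilon)$.

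On a Zipf regression task with orthonormal embeddings, we determine the optimal step count of noiseless gradient descent for a small fixed loss: it is $\Theta(\log\log n)$. Pre-Norm, with or without QK-Norm, needs $n^{1/9}$ steps on this task under any schedule, momentum or Muon. This lower bound does not cover Adam. The speedup arises because gradient steps run Newton's square-root iteration on the norms of the token vectors.

## 1 Introduction

The position of normalization is one of the few design choices in which large transformers still differ. Pre-Norm normalizes the input of attention. HybridNorm [1] instead uses QKV-Norm [2, 3], which normalizes the three projections of that input. Zhuo et al. [1] report lower losses with this design, and support it with gradient bounds in which the weight matrices are less strongly coupled. They also note that such bounds do not guarantee a better trained model. The underlying question is whether moving a normalization can achieve something that no tuning of the baseline can.

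Language poses a specific obstacle to gradient methods. Token frequencies follow Zipf's law, so a step that is stable for common tokens hardly moves rare ones. On a linear bigram model, gradient descent with its usual constant step needs about $n^{1-\epsilon}$ steps to reach relative error $\epsilon$ [4]. QKV-Norm offers a way out. A token with frequency $p$ whose projection has length $\rho$ rotates at a rate proportional to $p/\rho^2$. All tokens would therefore learn at the same speed if $\rho^2$ were proportional to $p$. A standard initialization is far from this profile. We show that a few large gradient steps produce it, and that it survives training even when the embeddings interfere slightly with one another. Earlier work is discussed in Appendix A.

Our results concern one layer with fixed embeddings and exact gradients:

- **Arbitrary data.** For embeddings that are orthonormal up to an error $\delta$, we train all attention matrices jointly by noisy gradient descent. It reaches $O(\epsilon)$-stationarity in $O(\log\log n+\epsilon^{-4})$ steps for every $\epsilon\ge\delta$ (Theorem 1). The bound does not depend on the frequencies or the context length.
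- **Global optimality.** For orthonormal embeddings, frozen attention weights and a convex loss of one scalar per head, the same count gives excess loss $O(\epsilon)$ (Theorem 2).
- **A separation with a sharp rate.** On a Zipf task with orthonormal embeddings, Pre-Norm needs polynomially many steps for a class of methods that includes momentum and Muon (Theorem 3). With QKV-Norm and no noise, order $\log\log n$ steps are necessary and sufficient for a small fixed loss (Theorem 4).

## 2 Preliminaries

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

**Attention with QKV-Norm.** Token $a\in[n]$, where $n\ge3$, has a fixed unit embedding $x_a\in\mathbb R^d$. There are $H$ heads of dimension $m\ge13$. As in the analysis of [1], RMSNorm has gain one and no additive constant. Each head has matrices $W_Q,W_K,W_V\in\mathbb R^{d\times m}$, initialized with independent $\mathcal N(0,1/m)$ entries. Let $q_a,k_a,v_a$ be the unit vectors in the directions of $W_Q^\top x_a$, $W_K^\top x_a$, $W_V^\top x_a$. On a context $a_1,\dots,a_s$, the head outputs
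$$
S=\sqrt m\sum_{j=1}^s\pi_jv_{a_j},\qquad \pi_j\propto\exp\big(\sqrt m\,\langle q_{a_s},O_jk_{a_j}\rangle\big),\qquad \sum_j\pi_j=1 .
$$
The fixed orthogonal matrices $O_j$ allow for rotary position embeddings.

**Data and loss.** Examples come from an arbitrary distribution, and their lengths may vary. Causal training is included by treating each prefix as an example. An example has a loss $\ell$ that depends on the $H$ head outputs and on further parameters $w$ in a closed convex set $\Omega$. These parameters may include $W_O$ and a feed-forward network. We call the loss *smooth* if $\ell\ge0$ and $\ell$ and its first two derivatives are bounded by a constant $L_0$, for head outputs of norm at most $\sqrt m$ and $w\in\Omega$. The objective is $F=\mathbb E\,\ell$.

**Sites.** A *site* $i$ is a token together with one of the $3H$ matrices, so there are $N=3Hn$ sites. Stack the matrices into a single matrix $W$ with $m$ columns. Let $x_i$ be the token's embedding placed in the corresponding block, and write
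$$
z_i=W^\top x_i,\qquad \rho_i=\|z_i\|,\qquad u_i=z_i/\rho_i,\qquad P_i=I-u_iu_i^\top .
$$
The Gram matrix $\Gamma$ of the $x_i$ consists of diagonal copies of the Gram matrix of the embeddings.

For a query site, $3Hp_i$ is the probability that its token ends the context. For a key or value site, $3Hp_i$ is the expected fraction of the context that its token occupies. Thus $\sum_ip_i=1$. We discard sites with $p_i=0$. We also discard the component of $W$ orthogonal to all $x_i$, which has no effect on training.

**Lemma 1.** For a smooth loss there is $L\le L_0e^{2\sqrt m}\,\mathrm{poly}(m,H)$, not depending on $n$ or on the data, such that $0\le F\le L$, $\|\nabla_{u_i}F\|\le Lp_i$, and
$$
F(u',w')\le F(u,w)+\big\langle\nabla F(u,w),(u'-u,\,w'-w)\big\rangle+\frac L2\Big(\sum_ip_i\|u_i'-u_i\|^2+\|w'-w\|^2\Big).
$$

**Stationarity.** The gradient in $W$ can be made small just by enlarging $W$. We therefore measure
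$$
\mathcal G=\sum_i\|P_i\nabla_{u_i}F\| .
$$
This is the rate at which the loss would fall if every query, key and value rotated independently, at unit speed, in its best direction. It does not depend on the scale of $W$. Because it is an $\ell_1$ sum, many rare tokens count as much as one common token of the same total frequency.

## 3 Newton Warm-Up

**The update.** We consider steps
$$
W\leftarrow W-\nabla_W\Big(\eta F+\sigma\sum_ip_i\langle\xi_i,u_i\rangle\Big),\qquad \xi_i\sim\mathcal N\big(0,\tfrac1{m-1}I_m\big),\tag{1}
$$
where the $\xi_i$ are independent and are redrawn at every step. The second term is a data average of the inner products between normalized activations and random targets. Backpropagation computes its gradient without being given $p$. Setting $\sigma=0$ gives plain gradient descent.

**Why large steps help.** For orthonormal embeddings, each update of $z_i$ is perpendicular to $z_i$. If the tangential gradient at $u_i$ has length $p_ig$, a plain step gives
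$$
\rho_i^2\leftarrow\rho_i^2+\frac{(\eta p_ig)^2}{\rho_i^2}.
$$
Up to a factor of two, this is Newton's iteration for the square root of $(\eta p_ig)^2$. Suppose the ratios $\rho_i^2/p_i$ lie in an interval $[\alpha,\beta]$. A step with $\eta g=\sqrt{\alpha\beta}$ maps this interval into $[2\sqrt{\alpha\beta},\,2\beta]$. One step thus takes the square root of the condition number $\beta/\alpha$.

**The schedule.** To handle general embeddings we track two aggregate quantities,
$$
B=\|W\|_F^2,\qquad J=\sum_i\frac{p_i^2}{\rho_i^2}.
$$
For orthonormal embeddings $BJ\ge1$, with equality exactly when $\rho_i^2\propto p_i$. Put
$$
T_0=\lceil\log_2\log_2N\rceil,\qquad b_t=2^tN,\qquad \kappa_t=4(N/2)^{2^{-t}},\qquad b=b_{T_0}.
$$
The *warm-up* consists of the steps (1) with $\eta=0$ and $\sigma=b_t/\sqrt{\kappa_t}$, for $t=0,\dots,T_0-1$. It uses no labels and leaves $w$ unchanged.

**Lemma 2.** For arbitrary unit embeddings and arbitrary frequencies, the warm-up ends with $\mathbb EB\le b$ and $\mathbb EJ\le8/b$.

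**Remark.** The closest results are due to Arora et al. [5] and Li et al. [6]. They show that scale-invariant weights correct a badly scaled initialization, at a polynomial and a logarithmic cost respectively. Here the cost is doubly logarithmic. Their analyses also rest on an exact norm identity for each parameter group, and on smoothness over the unit sphere of each group. For non-orthogonal embeddings the identity fails for individual tokens. The gradient of one token can then drive the projection of another to zero, where the loss is in general discontinuous.

## 4 Theoretical Analysis

### 4.1 Benefits of QKV-Norm on Arbitrary Data

In this subsection, $t=0$ denotes the end of the warm-up.

**Theorem 1.** There is an absolute constant $\Lambda$ with the following property. Assume a smooth loss, $\|\Gamma-I\|_2\le\delta\le\frac12$, and $T\ge1$ with $\delta^4T\le1$. After the warm-up, take $T$ steps (1) with
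$$
\sigma=b/\sqrt T,\qquad \eta=\sigma/(\Lambda L),
$$
and simultaneously update $w\leftarrow\mathrm{Proj}_\Omega(w-\nabla_wF/L)$. Then, for every data distribution,
$$
\frac1T\sum_{t<T}\mathbb E\,\mathcal G_t\le\frac{CL}{T^{1/4}},\qquad \frac1T\sum_{t<T}\mathbb E\|w_{t+1}-w_t\|^2\le\frac CT .
$$

Taking $T=\lfloor\epsilon^{-4}\rfloor$ gives accuracy $CL\epsilon$ for every $\epsilon\in[\delta,1]$. The vocabulary size enters the step count only through $T_0$. Independent uniformly random unit embeddings satisfy $\delta\le C\sqrt{n/d}$ with high probability when $d\ge n$ [7]. The theorem therefore applies to dense embeddings of dimension proportional to $n$.

Each of the three normalizations is used in Lemma 1. Normalized queries and keys keep every attention weight of order $1/s$, and normalized values keep the output bounded. Together they bound the curvature at a site by a multiple of its frequency. The warm-up then makes the effective step size inversely proportional to that frequency, in the aggregate sense of Lemma 2.

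When the problem is convex in the values, the guarantee becomes global.

**Theorem 2.** Assume a smooth loss and orthonormal embeddings. Freeze $w$, $W_Q$ and $W_K$, so that only value sites remain, and rescale $p$ to sum to one. Suppose $\ell$ is a convex function of the scalars $\langle e_h,S_h\rangle$, $h\in[H]$, where $S_h$ is the output of head $h$ and $e_h$ is a fixed unit vector. After the warm-up, take $T$ plain gradient steps with $\eta=bT^{-3/4}/L$. Then, for every data distribution,
$$
\frac1T\sum_{t<T}\mathbb EF_t-\min F\le\frac{CL}{T^{1/4}} .
$$

### 4.2 Comparison with Pre-Norm and QK-Norm

**The Zipf task.** The embeddings are orthonormal and there is one head. The context is a single token $a$, drawn with probability $p_a\propto1/a$, and its label is $y_a\in\{\pm\frac12\}$. The loss is
$$
\mathcal L=\frac12\sum_ap_a(o_a-y_a)^2 .
$$
Write $W=W_V$ and $z_a=W^\top x_a$. With QKV-Norm we fix the readout, so that $o_a=\langle e,z_a\rangle/\|z_a\|$ for a unit vector $e$. With Pre-Norm, with or without QK-Norm, $o_a=\langle w,z_a\rangle$, where $w\in\mathbb R^m$ is a rescaling of $W_O$.

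We give the baseline a large class of algorithms. A *linear method* produces
$$
W_{t+1}=\sum_{r\le t}\big(W_rA_{t,r}+\nabla_W\mathcal L(W_r,w_r)\,A'_{t,r}+Z_rA''_{t,r}\big).
$$
The $m\times m$ matrices $A_{t,r},A'_{t,r},A''_{t,r}$ and the readouts $w_t$ are arbitrary and may depend on the labels. The initialization $W_0$ and the perturbations $Z_r$ are arbitrary but independent of the labels. This class includes all step-size schedules, momentum, weight decay, norm clipping, the noise in (1), and Muon applied to $W$.

**Theorem 3.** Fix $m$, let $n$ be sufficiently large, and draw the labels independently and uniformly. After $T\le n^{1/9}$ steps of any linear method, the Pre-Norm model satisfies
$$
\sum_ap_a|o_a-y_a|\ge10^{-3}
$$
with probability at least $1-1/n$.

In particular, the loss stays above an absolute constant. For a fixed unit readout, so does $\sum_a\|\nabla_{z_a}\mathcal L\|$. Thus the guarantees of Theorems 1 and 2 both fail for Pre-Norm, even if its initialization is chosen with full knowledge of the frequencies.

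On this task QKV-Norm needs no injected noise, and its optimal step count can be determined.

**Theorem 4.** Train the QKV-Norm model on the Zipf task by plain gradient descent, with any labels.

**(a)** For each $\epsilon\in(0,\frac12)$ there is a random step-size schedule, whose law depends only on $n,m,\epsilon$, that gives $\mathbb E\mathcal L\le C\epsilon$ after $O\big(\log\log n+(m/\epsilon^2)^5\big)$ steps. The same schedule works for every frequency distribution.

**(b)** There is $c_m>0$ such that, for sufficiently large $n$, every schedule of length $T\le0.9\log_2\log n$ leaves $\mathbb E\mathcal L\ge c_m$. This holds even if the schedule depends on the initialization and the labels.

The two rates have a common explanation. Under Pre-Norm, $T$ steps produce a polynomial of degree $T$ in the token frequency. Under QKV-Norm, the logarithm of a token's norm behaves like a piecewise linear function of the log frequency, with up to $2^T$ pieces. Since log frequencies span a range of length $\log n$, about $\log\log n$ steps are needed to cover it.

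## 5 Conclusion

For one attention layer on nearly orthogonal tokens, QKV-Norm lets noisy gradient descent reach approximate stationarity in a number of steps that grows doubly logarithmically with the vocabulary. On the Zipf task this growth rate is optimal for plain gradient descent, and no linear method can match it under Pre-Norm. In this setting the position of the normalization changes the complexity of training by more than any tuning of these methods can.

# Appendix

## A Related Work

**Normalization in attention.** QKV-Norm was studied in [2, 3] and built into HybridNorm in [1]. Gu et al. [8] compare the input sensitivity of several placements. These works give no step counts. The QKV-Norm bounds in [1] replace $\|W^\top x\|$ by $\sigma_{\min}(W)\|x\|$, which is not valid when $m<d$ because $W^\top$ then has a kernel. We do not use those bounds. Goel et al. [9] obtain fast convergence for attention through explicit preconditioning.

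**Scale invariance.** The growth identity for the norm of a scale-invariant weight is the basis of [5]. Li et al. [6] add weight decay and also treat several parameter groups. Kohler et al. [10] prove accelerated rates for batch normalization on particular shallow problems, with a tailored algorithm.

**Heavy-tailed tokens.** Kunstner and Bach [4] derive scaling laws for gradient descent and sign descent on linear bigram models. Later work treats cross-entropy [11] and Muon [12, 13]. These papers compare optimizers on an unnormalized model. We change the normalization and keep scalar step sizes.

**Techniques.** Choosing the scale of a Newton step as the geometric mean of a spectral interval is a standard device for the polar decomposition [14]. Bounding accumulated motion by the logarithm of a norm follows the analysis of adaptive methods [5, 15]. Theorem 3 uses the classical polynomial method (see [16]), adapted to a trained readout and an arbitrary initialization. We have not optimized its exponent.

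## B Proofs

### B.1 One Step of the Update

Primes denote values after a step. Define
$$
c_i=\frac{p_i}{\rho_i},\qquad \gamma_i=\frac{p_i}{\rho_i^2},\qquad g_i=\frac{P_i\nabla_{u_i}F}{p_i},\qquad A=\|\nabla_WF\|_F^2 .
$$
Then $\nabla_WF=\sum_ic_ix_ig_i^\top$ and $J=\sum_ic_i^2=\sum_ip_i\gamma_i$. A step (1) gives $z_i'=z_i+\mu_i+\nu_i$, where
$$
\mu_i=-\eta\sum_j\Gamma_{ij}c_jg_j,\qquad \nu_i=-\sigma\sum_j\Gamma_{ij}c_jP_j\xi_j .
$$
Given the current state, $\nu_i$ is a centered Gaussian vector. Its covariance has trace
$$
\tau_i=\sigma^2\sum_j\Gamma_{ij}^2c_j^2\ \ge\ \sigma^2p_i^2/\rho_i^2\tag{2}
$$
and operator norm at most $\tau_i/(m-1)$. Since $g_i\perp z_i$, we have $\langle W,\nabla_WF\rangle=0$. The $\xi_i$ are independent and $\mathbb E\|P_i\xi_i\|^2=1$, so
$$
\mathbb EB'=B+\eta^2A+\sigma^2J.\tag{3}
$$

**Lemma 3.** Let $\nu$ be a centered Gaussian vector in $\mathbb R^m$, $m\ge13$. Suppose its covariance has trace $\tau>0$ and norm at most $\tau/(m-1)$. For $z\in\mathbb R^m$, put $X=\|z+\nu\|^2$ and $Y=\|z\|^2+\tau/2$. Then
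$$
\mathbb EX^{-2}\le Y^{-2},\qquad \mathbb EX^{-1}\le Y^{-1},\qquad \mathbb E\log X\ge\log Y .
$$

*Proof.* Put $\lambda=\tau/(m-1)$, and let $\lambda_k\le\lambda$ be the eigenvalues of the covariance. By concavity, $\log(1+2t\lambda_k)\ge(\lambda_k/\lambda)\log(1+2t\lambda)$ for $t\ge0$. In the eigenbasis,
$$
\mathbb Ee^{-tX}=\prod_k(1+2t\lambda_k)^{-1/2}e^{-tz_k^2/(1+2t\lambda_k)}\le(1+2t\lambda)^{-(m-1)/2}e^{-t\|z\|^2/(1+2t\lambda)} .
$$
Use $X^{-2}=\int_0^\infty te^{-tX}dt$ and substitute $r=t/(1+2t\lambda)$:
$$
\mathbb EX^{-2}\le\int_0^{1/(2\lambda)}r(1-2\lambda r)^{(m-7)/2}e^{-r\|z\|^2}dr\le\big(\|z\|^2+(m-7)\lambda\big)^{-2}\le Y^{-2}.
$$
The other two bounds follow from Jensen's inequality. ∎

### B.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Extend $F$ to vectors $u_i$ in the unit ball by the same formula, and differentiate along a line segment. Fix an example and a head. Write $l_j$ for the logits and
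$$
\varepsilon_j=\|\dot q_{a_s}\|+\|\dot k_{a_j}\|+\|\dot v_{a_j}\| .
$$
Then $|l_j|\le\sqrt m$, $|\dot l_j|\le\sqrt m\,\varepsilon_j$ and $|\ddot l_j|\le\sqrt m\,\varepsilon_j^2$. The softmax satisfies
$$
\dot\pi_j=\pi_j(\dot l_j-\mathbb E_\pi\dot l),\qquad \ddot\pi_j=\pi_j\big((\dot l_j-\mathbb E_\pi\dot l)^2-\mathrm{Var}_\pi\dot l+\ddot l_j-\mathbb E_\pi\ddot l\big).
$$
Hence
$$
\|\dot S\|\le\mathrm{poly}(m)\sum_j\pi_j\varepsilon_j,\qquad \|\dot S\|^2+\|\ddot S\|\le\mathrm{poly}(m)\sum_j\pi_j\varepsilon_j^2 .
$$
The bound on the logits gives $\pi_j\le e^{2\sqrt m}/s$. Apply the chain rule and average over examples. This yields $|\dot F|\le L\sum_ip_i\|\dot u_i\|$ when $\dot w=0$, and $|\ddot F|\le L(\sum_ip_i\|\dot u_i\|^2+\|\dot w\|^2)$ in general. The claims follow. ∎

*Proof of Lemma 2.* We show by induction that $\mathbb EB_t\le b_t$ and $\mathbb EJ_t\le\kappa_t/b_t$. Initially $\mathbb EB_0\le N$ and $\mathbb E\rho_i^{-2}=m/(m-2)$, so $\mathbb EJ_0\le2$.

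At step $t$ we have $\sigma^2=b_t^2/\kappa_t$, so (3) gives $\mathbb EB_{t+1}\le2b_t$. By Lemma 3, (2) and the AM–GM inequality, conditionally on the current state,
$$
\mathbb E\frac{p_i^2}{\rho_i'^2}\le\frac{p_i^2}{\rho_i^2+\sigma^2p_i^2/(2\rho_i^2)}\le\frac{p_i}\sigma .
$$
Thus $\mathbb EJ_{t+1}\le\sqrt{\kappa_t}/b_t=\kappa_{t+1}/b_{t+1}$. Finally, $\kappa_{T_0}\le8$. ∎

### B.3 Proof of Theorem 1

Divide $F$ by $L$, so that $L=1$. Then divide $W$ by $\sqrt\eta$. The update now has $\eta=1$ and $\sigma=\Lambda$, and Lemma 2 becomes
$$
\mathbb EB_0\le\Lambda\sqrt T,\qquad \mathbb EJ_0\le\frac8{\Lambda\sqrt T}.\tag{4}
$$
We take $\Lambda$ large. Constants do not depend on $\Lambda$ until it is fixed in Step 4.

Put $\omega_i=\tau_i/\rho_i^2$. By (2), $\omega_i\ge\Lambda^2\gamma_i^2$. Define
$$
M=\sum_ip_i\min(1,\omega_i),\qquad U=\sum_ip_i\gamma_i\mathbf 1\{\Lambda\gamma_i>1\},\qquad \Phi=\sum_ip_i\log\frac{\rho_i^2}{p_i}.
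$$
Here $M$ measures the rotation caused by the noise, and $U$ is the part of $J$ that comes from sites close to the singularity. We use the following facts.

- $\sum_ic_i\langle g_i,\mu_i\rangle=-A$.
- The spectrum of $\Gamma$ lies in $[\frac12,\frac32]$. Hence $\sum_i\|\mu_i\|^2\le2A$, $\ \sum_ic_i^2\|g_i\|^2\le2A$, $\ \sum_i\rho_i^2\le2B$ and $A\le2J$.
- By Jensen's inequality, $-\log J\le\Phi\le\log(2B)$.
- By Cauchy–Schwarz, $J\le U+\sqrt M/\Lambda$ and $\mathcal G=\sum_i\rho_ic_i\|g_i\|\le2\sqrt{BA}$.
- If $z_i'=z_i+\Delta$ and $\varrho=\|\Delta\|/\rho_i$, then $\|u_i'-u_i\|\le2\varrho$ and $\|u_i'-u_i-P_i\Delta/\rho_i\|\le C\varrho^2$. The second bound is Taylor's theorem for $\varrho\le\frac12$, and follows from the first for $\varrho>\frac12$.

Lemma 3 and (2) give $\mathbb EJ'\le4B/\Lambda^2$. Together with (3), this shows inductively that all these quantities are integrable. In Steps 1–3, expectations are conditional on the current state.

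**Step 1: the loss.** The projected step satisfies $\langle\nabla_wF,w'-w\rangle\le-\|w'-w\|^2$. Lemma 1 therefore gives
$$
\mathbb EF'-F\le-A-\tfrac12\|w'-w\|^2+\sum_iE_i,
$$
where
$$
E_i=\mathbb E\Big[\langle\nabla_{u_i}F,u_i'-u_i\rangle+\frac{p_i}2\|u_i'-u_i\|^2\Big]-c_i\langle g_i,\mu_i\rangle .
$$
If $\omega_i\le1$, then $\gamma_i\le1/\Lambda$. The last fact above gives
$$
E_i\le Cp_i\frac{\tau_i+\|\mu_i\|^2}{\rho_i^2}\le Cp_i\omega_i+\frac C\Lambda\|\mu_i\|^2 .
$$
If $\omega_i>1$, we use $\|u_i'-u_i\|\le2$ instead:
$$
E_i\le4p_i+c_i\|\mu_i\|\le4p_i+2c_i^2+\tfrac18\|\mu_i\|^2 .
$$
Over the sites of this second kind, the $p_i$ sum to at most $M$ and the $c_i^2$ sum to at most $M/\Lambda+U$. For large $\Lambda$ we obtain
$$
\mathbb EF'-F\le-\tfrac12A-\tfrac12\|w'-w\|^2+CM+2U.\tag{5}
$$

**Step 2: sites close to the singularity.** Suppose first that $\|\mu_i\|\le\rho_i/2$. Lemma 3 and the bound $\rho_i^2\tau_i\ge\Lambda^2p_i^2$ give
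$$
\mathbb E\big[\gamma_i'\mathbf 1\{\Lambda\gamma_i'>1\}\big]\le\Lambda\,\mathbb E\gamma_i'^2\le\frac{\Lambda p_i^2}{(\rho_i^2/4+\tau_i/2)^2}\le\frac{16}\Lambda\min(1,\Lambda^2\gamma_i^2).
$$
If instead $\|\mu_i\|>\rho_i/2$, then
$$
p_i\,\mathbb E\gamma_i'\le\frac{2p_i^2}{\tau_i}\le\frac{2\rho_i^2}{\Lambda^2}\le\frac{8\|\mu_i\|^2}{\Lambda^2}.
$$
Summing over sites,
$$
\mathbb EU'\le\frac{16}\Lambda M+\frac{16}{\Lambda^2}A.\tag{6}
$$

**Step 3: the potential.** Only other sites contribute to the radial part of $\mu_i$. Put $\tilde\mu_i=-\sum_{j\ne i}\Gamma_{ij}c_jg_j$. Then
$$
\alpha_i:=\frac{\langle u_i,\mu_i\rangle}{\rho_i}=\frac{\langle u_i,\tilde\mu_i\rangle}{\rho_i},\qquad \sum_i\|\tilde\mu_i\|^2\le2\delta^2A .
$$
By Lemma 3,
$$
\mathbb E\Phi'-\Phi\ge\sum_ip_i\log\big((1+\alpha_i)^2+\omega_i/2\big).
$$
If $|\alpha_i|\le\frac12$, the $i$th term is at least
$$
p_i\log(1+2\omega_i/9)-4p_i|\alpha_i|\ \ge\ \tfrac16p_i\min(1,\omega_i)-4c_i\|\tilde\mu_i\| .
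$$
If $|\alpha_i|>\frac12$, then $\rho_i<2\|\tilde\mu_i\|$. We use $\log(\omega/2)\ge1-4/\sqrt\omega$ and $\sqrt{\omega_i}\ge\Lambda\gamma_i$. The $i$th term is then at least
$$
p_i-\frac{4\rho_i^2}\Lambda\ \ge\ p_i-\frac{16\|\tilde\mu_i\|^2}\Lambda .
$$
Sum these bounds and apply Cauchy–Schwarz:
$$
\mathbb E\Phi'-\Phi\ge\tfrac16M-6\delta\sqrt{JA}-\frac8\Lambda A.\tag{7}
$$

**Step 4: summation.** Write $\mathbf A=\sum_{t<T}\mathbb EA_t$, and define $\mathbf M,\mathbf U,\mathbf J$ in the same way. Put $r=1+\mathbf M\le2T$. By (4), (6) and $U_0\le J_0$,
$$
\mathbf U\le\frac{16r}\Lambda+\frac{16\mathbf A}{\Lambda^2}.
$$
Sum (5), use $0\le F\le1$, and insert this bound. For large $\Lambda$,
$$
\mathbf A+\sum_{t<T}\mathbb E\|w_{t+1}-w_t\|^2\le C_1r,\tag{8}
$$
where $C_1$ does not depend on $\Lambda$. Now fix $\Lambda$, large enough for the preceding steps and at least $96C_1$.

We have $\mathbf J\le\mathbf U+\sqrt{T\mathbf M}/\Lambda\le C\sqrt{Tr}$. By (3) and (4), $\mathbb EB_t\le C\sqrt{Tr}$ for every $t\le T$. Consequently,
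$$
\mathbb E\Phi_T-\mathbb E\Phi_0\le\log\big(2\,\mathbb EB_T\,\mathbb EJ_0\big)\le\log(C\sqrt r).
$$
Summing (7) gives
$$
\frac{r-1}6\le\log(C\sqrt r)+6\delta\sqrt{\mathbf J\mathbf A}+\frac r{12}\le\log(C\sqrt r)+C\delta T^{1/4}r^{3/4}+\frac r{12}.
$$
Since $\delta T^{1/4}\le1$, this forces $r\le C$. The bound on $w$ now follows from (8). Finally,
$$
\frac1T\sum_{t<T}\mathbb E\,\mathcal G_t\le2\sqrt{\max_{t\le T}\mathbb EB_t\cdot\frac{\mathbf A}T}\le CT^{-1/4}.\qquad∎
$$

### B.4 Proof of Theorem 2

Again let $L=1$. The objective is a convex function of the scalars $o_i=\langle e,u_i\rangle\in[-1,1]$, where $e$ is the readout of the head containing site $i$. Let $o^*$ be a minimizer over this cube. Every point of the cube is attained by unit vectors.

Fix a site. Let $g_t=\partial_{o_i}F/p_i\in[-1,1]$ and $\lambda_t=\eta p_i/\rho_i^2$ at time $t$. Put $\alpha_t=\operatorname{artanh}o_t$. A gradient step sends $z/\rho$ to $(1+\lambda go)u-\lambda ge$. For $\lambda<1$, taking the ratio of the components along and orthogonal to $e$ gives
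$$
\sinh\alpha'=\sinh\alpha-\frac{\lambda g}{1+\lambda go}\cosh\alpha,\qquad \lambda'=\frac\lambda{1+\lambda^2g^2(1-o^2)} .
$$
Suppose $\lambda_0\sqrt T\le c$ for a small constant $c$. Then $\lambda_0-T\lambda_0^3\le\lambda_t\le\lambda_0$. Uniformly in $\alpha$, we have $\sinh(\alpha+h)=\sinh\alpha+(h+O(h^2))\cosh\alpha$ for $|h|\le1$. Hence
$$
\alpha_{t+1}-\alpha_t=-\lambda_0g_t+O(\lambda_0^2+T\lambda_0^3).
$$
The function $\Psi(\alpha)=\log\cosh\alpha-o^*\alpha$ satisfies $\Psi'=o-o^*$, $\ 0\le\Psi''\le1$, and $-\log2\le\Psi\le2|\alpha|$. Telescoping $\Psi(\alpha_t)$ yields
$$
\frac1T\sum_{t<T}g_t(o_t-o^*)\le C\,\frac{1+|\alpha_0|}{\lambda_0T}+C\lambda_0\sqrt T.\tag{9}
$$
The left side never exceeds $2$, so (9) also holds when $\lambda_0\sqrt T>c$.

The law of $W$ after the warm-up is invariant under right multiplication by orthogonal matrices. So $u_i$ is uniform on the sphere and independent of $\rho_i$, and $\mathbb E|\alpha_0|\le C$. Multiply (9) by $p_i$, sum over sites, and use convexity and Lemma 2:
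$$
\frac1T\sum_{t<T}\mathbb EF_t-\min F\le\frac{C\,\mathbb EB_0}{\eta T}+C\eta\sqrt T\,\mathbb EJ_0\le CT^{-1/4}.\qquad∎
$$

### B.5 Proof of Theorem 3

We may assume $T\ge1$. Condition on $W_0$ and the $Z_r$. Let $\phi_a\in\mathbb R^{m(T+1)}$ collect the vectors $W_0^\top x_a$ and $Z_r^\top x_a$ for $r<T$.

The gradient in $z_a$ is $p_a(\langle w,z_a\rangle-y_a)w$. By induction,
$$
z_a(t)=\mathsf P_t(p_a)\phi_a+y_a\mathsf Q_t(p_a),
$$
where $\mathsf P_t$ and $\mathsf Q_t$ are matrix and vector polynomials of degree at most $t$, and $\mathsf Q_t(0)=0$. Their coefficients may depend on the labels but are shared by all tokens. The final residual is therefore
$$
o_a-y_a=f_a+y_aR(1/a),\qquad \deg R\le T,\quad R(0)=-1 .
$$
Here $f$ lies in the span $\mathcal V$ of the vectors $(p_a^j\phi_{a,k})_a$ with $0\le j\le T$. This space does not depend on the labels, and its dimension is at most $D=m(T+1)^2$.

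**The first term cannot fit the labels.** Put $K=\lceil32D\log n\rceil$ and $a_0=48KT^2$. Divide $\{a_0,\dots,n\}$ into consecutive blocks of length $K$, with possibly one incomplete block at the end.

By Sauer's lemma, the vectors $(\mathbf 1\{f_a\ge0\})_a$ with $f\in\mathcal V$ take at most $(K+1)^D\le n^D$ values on a block. By Hoeffding's inequality, a fixed sign pattern disagrees with more than $3K/4$ of the labels with probability at most $e^{-K/8}$. Take a union bound over patterns and blocks. With probability at least $1-1/n$, for every complete block and every $f\in\mathcal V$, at least $K/4$ tokens of the block satisfy $f_ay_a\ge0$. Assume this event.

Let $I\subset[a_0,n]$ be an interval on which $R(1/a)$ has constant sign and magnitude at least $\beta$. Apply the event to $f$ or $-f$. In each complete block inside $I$, at least a quarter of the residuals have magnitude at least $\beta/2$. The weights $1/a$ vary by at most a factor of two within a block, and at most $2K$ tokens of $I$ lie outside these blocks. Hence
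$$
\sum_{a\in I}\frac{|o_a-y_a|}a\ge\frac\beta{16}\Big(\sum_{a\in I}\frac1a-\frac{2K}{a_0}\Big).\tag{10}
$$

**The polynomial cannot be small.** Let $R_*=\max_{[0,1/a_0]}|R|$. The Markov brothers' inequality gives $|R'|\le2T^2a_0R_*$ on this interval.

Suppose first that $R_*\ge T^2\log n$. Then $|R|\ge R_*/2$ on a subinterval of length $1/(4T^2a_0)$. Let $[t_1,t_2]$ be its upper half. For large $n$, the interval $I=[1/t_2,1/t_1]$ lies in $[a_0,8T^2a_0]\subset[a_0,n]$. Moreover,
$$
\sum_{a\in I}\frac1a\ge\log\frac{t_2}{t_1}-t_2\ge\frac1{8T^2}-\frac1{a_0}.
$$
So the right side of (10) is at least $R_*/(512T^2)\ge(\log n)/512$.

Suppose instead that $R_*<T^2\log n$. Since $R(0)=-1$, we have $R(1/a)\le-\frac12$ for all $a\ge4T^4a_0\log n$. This threshold is $O(mT^8\log^2n)$, which is at most $n^{0.9}$ for large $n$. Apply (10) with $I=[n^{0.9},n]$ and $\beta=\frac12$. For large $n$, this again gives at least $(\log n)/512$.

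Dividing by $\sum_{a\le n}1/a\le1+\log n$ completes the proof. ∎

### B.6 Proof of Theorem 4

The tokens evolve separately under a common schedule. Fix one token, and assume by symmetry that its label is $\frac12$. Its vector $z$ stays in the plane spanned by $e$ and its initial value. Let $\theta$ be its angle from $e$ in this plane, and put
$$
R=\|z\|^2/p,\qquad \chi(\theta)=(\cos\theta-\tfrac12)\sin\theta .
$$
A gradient step is exactly
$$
\theta'=\theta+\arctan\frac{\eta\chi(\theta)}R,\qquad R'=R+\frac{\eta^2\chi(\theta)^2}R.\tag{11}
$$
We have $|\chi|\le1$ and $|\chi'|\le\frac32$. The zeros of $\chi$ are $0,\pi,\pm\pi/3$, and all are simple. Let $D(\theta)=\operatorname{dist}(\theta,\frac\pi6\mathbb Z)$. Then $|\chi|\ge cD$, and $D$ is unchanged by a quarter turn. Very small steps barely rotate $z$, and very large steps rotate it by almost a quarter turn. Both kinds nearly preserve $D$.

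**Proof of (a).** *Step 1: a random step rarely brings $\theta$ close to a zero.* Let $\psi=D^{-1/2}$. We claim that if $\log\eta$ is uniform on an interval of length $l$, then, for every $R$,
$$
\mathbb E\psi(\theta')\le(1+C/l)\,\psi(\theta).\tag{12}
$$
The rotation angle $\varphi\in(0,\pi/2)$ has density at most $1/(l\sin\varphi\cos\varphi)$. Reduce the signed rotation modulo $\pi/2$ to $h\in[-\pi/4,\pi/4]$. The density of $h$ is at most $C/(l|h|)$, so it suffices to show
$$
\int_{-\pi/4}^{\pi/4}\big(\psi(\theta+h)-\psi(\theta)\big)_+\frac{dh}{|h|}\le CD(\theta)^{-1/2}.
$$
Write $D=D(\theta)$. For $|h|\le D/2$, the difference is at most $C|h|D^{-3/2}$, which contributes $CD^{-1/2}$. On the part of the range where $2^{j-1}D<|h|\le2^jD$, with $j\ge0$, the integral of $\psi(\theta+h)$ is at most $C(2^jD)^{1/2}$. That part contributes $C(2^jD)^{-1/2}$. Summing over $j$ proves (12).

*Step 2: the range of $R$ contracts.* Put $\iota=\epsilon^2/m$, $\alpha_0=\epsilon$ and $\beta_0=n/\epsilon^2$. Define
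$$
\alpha_{t+1}=2\iota\,\alpha_t^{3/4}\beta_t^{1/4},\qquad \beta_{t+1}=2\beta_t .
$$
At step $t$, draw $\log\eta_t$ independently and uniformly, subject to
$$
\alpha_t^{3/4}\beta_t^{1/4}\le\eta_t\le\sqrt{\alpha_t\beta_t}.
$$
The quantity $E_t=\log(\iota^4\beta_t/\alpha_t)$ satisfies $E_{t+1}=\frac34E_t$. Stop at the first time $T_1$ with $E_{T_1}\le4$. Then $T_1=O(\log\log(n/\epsilon))$. For $t<T_1$, the sampling interval has length $l_t\ge E_t/4\ge(4/3)^{T_1-1-t}$. Hence $\sum_{t<T_1}1/l_t\le4$.

The initial angle has density at most $C\sqrt m$, so $\mathbb E\psi(\theta_0)\le C\sqrt m$. By (12), $\psi(\theta_t)/\prod_{j<t}(1+C/l_j)$ is a nonnegative supermartingale. Its maximal inequality shows that
$$
|\chi(\theta_t)|\ge\iota\quad\text{for all }t\le T_1,
$$
except with probability $C\sqrt{m\iota}=C\epsilon$.

Tokens with $p<\epsilon/n$ have total frequency at most $\epsilon$. For any other token, $R_0\in[\alpha_0,\beta_0]$ whenever $\epsilon\le\|z_0\|^2\le1/\epsilon$. This fails with probability at most $C\epsilon$.

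Outside these exceptional events, $R_t\in[\alpha_t,\beta_t]$ for all $t\le T_1$. Indeed, (11) gives
$$
2\eta_t\iota\le R_{t+1}\le R_t+\frac{\alpha_t\beta_t}{R_t}\le\alpha_t+\beta_t\le2\beta_t .
$$

*Step 3: convergence.* Continue with the constant step $\eta=\alpha_{T_1}/4$, so that $\eta/R\le\frac14$. Each map $\theta\mapsto\theta'$ is increasing and fixes the zeros of $\chi$. By symmetry, assume $\theta\in(0,\pi)$. Then $\theta$ moves monotonically toward $\pi/3$.

Its total motion is at most $\pi$, so $\sum_t\eta|\chi(\theta_t)|/R_t\le2\pi$. By (11), $R_t\le\beta_{T_1}+2\pi\eta\le3\beta_{T_1}$. Therefore $\eta/R_t\ge c\iota^4$.

The angle stays at distance at least $c\iota$ from $0$ and $\pi$. So $|\chi|\ge c\iota$ as long as $|\theta-\pi/3|\ge\iota$, and this can last for at most $C\iota^{-5}$ steps. Afterwards the token's loss is at most $\iota^2/2$. Every token's loss is always at most $9/8$, so the exceptional cases contribute at most $C\epsilon$ to $\mathbb E\mathcal L$. This proves (a).

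**Proof of (b).** Discard steps with $\eta_t=0$. Choose $\zeta=\zeta(m)\in(0,1)$ so small that, with probability at least $\frac12$,
$$
D(\theta_0)\ge2\zeta\quad\text{and}\quad\big|\log\|z_0\|^2\big|\le1/\zeta .
$$
Call a token *regular* if this holds. The regular tokens have expected total frequency at least $\frac12$.

Given any schedule, define functions of $x=\log(1/p)$ by
$$
\lambda_0(x)=x,\qquad \lambda_{t+1}=\max\big(\lambda_t,\ 2\log|\eta_t|-\lambda_t\big).
$$
Each $\lambda_t$ is piecewise linear, with slopes $\pm1$ and at most $2^t$ pieces.

Consider a regular token. As long as $D(\theta_t)\ge\zeta$, we have $c\zeta\le|\chi|\le1$. By (11), $\log R_{t+1}$ then differs from $\max(\log R_t,\,2\log|\eta_t|-\log R_t)$ by at most a constant depending on $m$. This maximum is 1-Lipschitz in $\log R_t$. Hence, during that time,
$$
|\log R_t-\lambda_t(x)|\le C_m(t+1).
$$

Call $x$ *resonant* if $\big|\lambda_t(x)-\log|\eta_t|\big|\le C_m'T$ for some $t<T$. Choose $C_m'$ large enough that, for a regular nonresonant token, the bounds above force
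$$
|\eta_t\chi(\theta_t)|/R_t\le\zeta/T\qquad\text{or}\qquad|\eta_t\chi(\theta_t)|/R_t\ge T/\zeta .
$$
Each rotation is then within $\zeta/T$ of $0$ or $\pm\pi/2$. By induction, $D(\theta_t)\ge2\zeta-t\zeta/T\ge\zeta$ for all $t\le T$. Since $|\cos\theta-\frac12|\ge|\chi(\theta)|$, such a token ends with loss at least $c\zeta^2$.

The resonant set is a union of at most $2^T$ intervals, each of length at most $2C_m'T$. Under Zipf's law, each interval carries frequency at most $(1+2C_m'T)/\log n$. For $T\le0.9\log_2\log n$ and large $n$, the total is at most $\frac14$. This bound is deterministic and holds for every schedule. Therefore $\mathbb E\mathcal L\ge c\zeta^2/4$, which proves (b). ∎

## C Limitations

The results concern one attention layer with fixed embeddings, exact gradients, unit gains and no additive constant in RMSNorm. They do not address the feed-forward Post-Norm of HybridNorm or deep stacks of attention layers.

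Near orthogonality requires $d\ge n$, and the accuracy guaranteed by Theorem 1 stops at $CL\delta$. We have not removed this floor, and we prove no convergence result for more tokens than dimensions. The constant $L$ grows like $e^{2\sqrt m}$. The injected noise in Theorem 1 is comparable in size to the per-token gradient bound.

The $\log\log n$ lower bound is proved only for noiseless gradient descent. The Zipf task has contexts of length one, so the separation there comes from normalizing the values. Theorem 3 excludes coordinatewise methods such as Adam. Because the experiments in [1] use AdamW and deep models, our theorems establish an advantage of QKV-Norm but do not by themselves explain those experiments.
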